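# MDI Feature Importance of Fully Grown Random Forests Is Consistent in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Forests are usually grown until their leaves are pure, and their features are usually ranked by Mean Decrease Impurity (MDI). Existing theory advises against this combination: a fully grown tree distributes the entire noise variance among the features, and the known bounds on this bias are vacuous unless the leaves are large. We show that in high dimensions the bias of every individual feature vanishes, with no change to the algorithm. We consider Breiman's greedy forest with $n$ samples and $p\ge(\log n)^C$ features, where the noisy features form small independent groups and a fraction of them are continuous. For bounded responses, the largest MDI of any noisy feature is at most $p^{-c}+(\log p)/n$, up to logarithmic factors. A lower bound of order $1/p+(\log p)/n$ shows that both kinds of term are needed. When the relevant features are independent and each node examines a constant fraction of the features, MDI separates all features with a nonzero main effect from all noisy features, provided that $\log p=o(n)$. In additive models it converges, uniformly over the features, to the variances of the components.

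## 1 Introduction

Scientists often fit a Random Forest (RF) [2] to find out which of many measured features affect an outcome. The usual answer is read off the mean decrease impurity (MDI) [3], which credits each feature with the impurity removed by the splits made on it. It is commonly computed from fully grown trees, on the same data that were used to grow them.

MDI gives positive importance to noisy features, especially those with many possible split points [18]. Li, Wang, Basu, Kumbier and Yu [12] obtained the first non-asymptotic bound on this *feature selection bias*. For trees of depth $d_n$ and minimum leaf size $m_n$, the total MDI of the noisy features is $O(d_n\log(np)/m_n)$ in expectation. Scornet [16] proved that in additive models of fixed dimension, the MDI of depth-limited trees estimates the variances of the components. Neither result covers fully grown trees, whose MDI values sum to the sample variance of the response, noise included. Both papers therefore advise against computing ordinary MDI from such trees.

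Feature selection, however, depends on the *largest* noisy importance, and a large sum does not determine the largest term. Symmetry does not settle the matter either. It gives each of $p$ exchangeable features an expected importance of order $1/p$, but so would a tree that gave all the noise to one randomly chosen feature. A feature that wins a split has shown an unusual association with the response, and this may help it win again further down. Ruling this out requires control of the greedy recursion all the way to the leaves.

In this paper we obtain such control and prove three results.

- The largest MDI of a noisy feature in a fully grown forest tends to zero as soon as $p$ grows slowly with $n$ and $\log p=o(n)$. The bound is non-asymptotic and involves neither depth nor leaf size (Theorem 1).
- Once the top of a tree approximates the regression function, the rest of the tree adds almost nothing to the MDI of any feature, relevant or not (Theorem 2).
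- Ordinary MDI is consistent for selecting features with a main effect, and for estimating the variance components of an additive model (Theorem 3). The second conclusion is false in every fixed dimension.

### 1.1 Related works

The closest results concern MDI in more tractable trees.

- **Stumps.** Kazemitabar et al. [7] and Klusowski and Tian [9] prove high-dimensional selection consistency for importances computed from a single split.
- **Stopped trees.** Besides [12, 16], Klusowski [8] gives lower bounds on the MDI of informative features.
- **Population trees.** Louppe et al. [13] characterize MDI for totally randomized trees with infinite samples. Soonaye, Pinot and Scornet [17] study how noisy features alter population MDI, where overfitting is absent.
- **Competition for splits.** Li and Melikechi [11] analyze the preference for continuous features near the root. Durst, Fröhlich and Behr [4] analyze the preference for independent features in stumps.

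Other work corrects MDI with pseudo-covariates [15] or held-out samples [1, 12, 20]. We know of no earlier consistency theorem for the uncorrected empirical MDI of fully grown greedy trees.

Our proofs borrow three devices. The expansion of MDI in orthonormal stumps comes from [1, 10] and refines the covariance formula of [12]. Union bounds over hyper-rectangles appear in [12, 19]. Permutation p-values for splits are used in [6] to construct trees, whereas we use them only in the analysis. The new ingredients are a leave-one-group-out analysis of the paths of the tree (Lemma 3) and a coding inequality that charges a feature only for its own splits (Lemma 4).

### 1.2 Organization

Section 2 bounds the MDI of noisy features. Section 3 treats relevant features and derives the consistency results. Section 4 discusses limitations and open questions. All proofs are in the Appendix.

## 2 The feature selection bias of MDI in fully grown trees

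### 2.1 Background and notations

We observe $n\ge2$ i.i.d. copies $(\mathbf x_i,y_i)$ of $(X,Y)\in\mathbb R^p\times\mathbb R$, and write $\phi(X)=\mathbb E[Y\mid X]$ and $[n]=\{1,\dots,n\}$.

Each tree is grown on a weighted sample. Under the bootstrap, $w_i$ is the number of times that sample $i$ appears in $n$ draws with replacement. Without the bootstrap, $w_i=1$. The second case includes subsampling, with $n$ the subsample size.

We identify a node with the set $A$ of indices in $\mathcal D=\{i:w_i\ge1\}$ that fall into it. Let $W(A)=\sum_{i\in A}w_i$, and let $\mu(A)$ be the weighted mean response. The *gain* of dividing $A$ into $L$ and $R=A\setminus L$ is

$$
g(A,L)=\frac{W(L)W(R)}{W(A)}\big(\mu(L)-\mu(R)\big)^2=\Big(\sum_{i\in L}w_i(y_i-\mu(A))\Big)^2\Big(\frac1{W(L)}+\frac1{W(R)}\Big), \tag{1}
$$

and it is zero if $L$ or $R$ is empty. This is $W(A)$ times the decrease in variance impurity. For binary responses it is proportional to the weighted decrease in Gini impurity.

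Node $A$ draws a uniformly random set $\mathcal M_A$ of $q$ candidate features, where $q$ is the parameter `mtry`. It also draws independent uniform labels $\xi_{A,k}\in[0,1]$, $k\in[p]$. We call these draws the *seed* of $A$, and regard independent seeds as drawn in advance for all $A\subset[n]$.

Among the splits $\{X_k\le z\}$ with $k\in\mathcal M_A$ and two nonempty children, the node takes one with the largest gain. Ties between features go to the smallest label, so they are broken at random. Ties within a feature go to the leftmost split, and thresholds are placed at midpoints. A node is a leaf only if no candidate can split it. We call the result the *fully grown tree* $T$. Stopping at pure nodes would change no importance.

If the inner node $t$ is split on feature $v(t)$ with gain $g_t$, then

$$
\mathrm{MDI}(k,T)=\frac1n\sum_{t:\,v(t)=k}g_t .
$$

The forest importance $\mathrm{MDI}(k)$ is the average of this quantity over any number of trees.

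### 2.2 Finite sample bias without a stopping rule

We make the following assumptions.

**(A1)** The features are partitioned into groups of size at most $b$. One group $S$, possibly empty, contains the relevant features, and the others are called noisy. The vectors $X_B$ of the noisy groups and the pair $(X_S,Y)$ are mutually independent. At least $p/b$ noisy groups contain a feature with a continuous distribution.

**(A2)** Almost surely, $\mathrm{Var}(Y\mid X)\ge\sigma^2>0$ and $\mathbb E[\exp(Y^2/M^2)\mid X]\le2$.

Set $\beta=1$ if $|Y|\le M$ or if the bootstrap is not used, and $\beta=1/2$ otherwise.

**(A3)** $(\log p)^\beta\ge C_0\log(2b\log n)$, where $C_0$ is a sufficiently large constant depending on $\sigma$ and $M$.

Assumption (A1) permits arbitrary dependence inside a group and a mixture of continuous and discrete features. Assumption (A2) covers a bounded regression function with Gaussian noise, which is the model of [12]. It also covers binary classification with class probabilities bounded away from zero and one. For $\beta=1$ and fixed $b$, (A3) asks only that $p$ exceed a power of $\log n$.

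Below, $c$ and $C$ denote positive constants that depend only on $\sigma$ and $M$. Let $\Phi(\varepsilon)=\varepsilon\log^3(e+1/\varepsilon)$.

**Theorem 1.** *Under (A1)–(A3), for every $q\in[p]$,*

$$
\mathbb E\max_{k\notin S}\mathrm{MDI}(k,T)\le C\,\Phi(\varepsilon_{n,p}),\qquad \varepsilon_{n,p}=e^{-c(\log p)^\beta}+\frac{\log p}{n}. \tag{2}
$$

*If $|Y|\le M$ and the bootstrap is not used, $\Phi(\varepsilon_{n,p})$ can be replaced by $\varepsilon_{n,p}$.*

*In addition, if $S=\emptyset$, the features are independent and continuous, $q\ge\sqrt p$, and the bootstrap is not used, then*

$$
\mathbb E\max_{k}\mathrm{MDI}(k,T)\ge c\Big(\frac1p+\min\Big\{1,\frac{\log p}n\Big\}\Big). \tag{3}
$$

By convexity, (2) holds for the forest importance as well. Since gains are nonnegative, it also holds for every pruned version of $T$.

*Proof sketch.* Call a split significant if a new noisy feature would be unlikely to beat it. We first show that competition makes almost all splits significant. The difficult case is a long chain of small cuts that uses up the good splits of a large node. We show that if this happened often, many different features would make balanced splits along one path. A path has room for only $O(\log n)$ balanced splits.

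Next, we condition on all the data except one noisy group. If that group is used $V$ times, then recording when and at what rank it is used takes $O(V\log(bn/V)+V)$ bits. The choices of the other features cost nothing. For a fixed record, each recorded split is a uniformly random division of its node. A union bound over records now shows both that the group cannot make many significant splits and that few splits cannot collect much gain. ∎

For $\beta=1$ the rate is $p^{-c}+(\log p)/n$. When $p$ exceeds a power of $n$, it matches (3) up to the logarithmic factor in $\Phi$. In that regime, the largest noisy importance in the whole tree has nearly the same order as the contribution of the root alone under pure noise.

## 3 What MDI measures in a fully grown forest

### 3.1 The deep levels add little to any feature

Relevant features can overfit as well. To control this, we assume that they act on the response through its mean.

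**(A4)** The law of $Y$ given $X$ is $P_{\phi(X)}$, where $\{P_\mu\}$ is a family indexed by its mean in an interval, and $\chi^2(P_\mu\|P_{\mu'})\le\Lambda(\mu-\mu')^2$.

Both the Gaussian model and the binary model above satisfy (A4).

For a partition $\mathcal P$ of the feature space, let $\phi_{\mathcal P}$ be the population average of $\phi$ over each cell, and put $r(\mathcal P)=\|\phi-\phi_{\mathcal P}\|_{L^2}^2$. Let $T_D$ be $T$ truncated at depth $D$, and let $r_D=\mathbb E\,r(T_D)$ be the expected approximation error of its leaves.

**Theorem 2.** *Under (A1)–(A4), for every $q\in[p]$ and $D\ge0$,*

$$
\mathbb E\max_{k\in[p]}\big\{\mathrm{MDI}(k,T)-\mathrm{MDI}(k,T_D)\big\}\le C\,\Phi\Big(\varepsilon_{n,p}+r_D+\frac{2^D\log(np)}n\Big),
$$

*where $C$ may also depend on $\Lambda$.*

No independence among the features in $S$ is needed. In particular, $S$ may include correlated proxies of the features on which $\phi$ depends.

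### 3.2 Feature selection and ranking

Define the unnormalized first-order and total Sobol' indices

$$
\underline\tau_k=\mathrm{Var}\big(\mathbb E[Y\mid X_k]\big),\qquad \overline\tau_k=\mathbb E\big(\phi(X)-\mathbb E[\phi(X)\mid X_{-k}]\big)^2 .
$$

**Theorem 3.** *Fix the law of $(X_S,Y)$, and suppose that the features in $S$ are independent. Let $n\to\infty$ under (A1)–(A3), with $\log p=o(n)$ and $q\ge\alpha p$ for a fixed $\alpha>0$. The following hold for a forest with any number of fully grown trees.*

*(a) For every $k\in S$, $\mathbb E(\underline\tau_k-\mathrm{MDI}(k))_+\to0$. If $\underline\tau_k>0$ for all $k\in S$, then with probability tending to one the $|S|$ features with the largest MDI are exactly those in $S$.*

*(b) If (A4) holds and $\inf_D\limsup_n r_D=0$, then $\mathbb E(\mathrm{MDI}(k)-\overline\tau_k)_+\to0$ for every $k\in S$.*

*(c) If (A4) holds and $\phi(X)=\sum_{k\in S}\phi_k(X_k)$, then, with $\phi_k=0$ for $k\notin S$,*

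$$
\mathbb E\max_{k\in[p]}\big|\mathrm{MDI}(k)-\mathrm{Var}\,\phi_k(X_k)\big|\to0 .
$$

The condition on $q$ includes the common regression choices $p/3$ and $p$. Part (a) allows arbitrary interactions and needs no smoothness. It applies even when the relevant features are binary and all noisy features are continuous, the situation in which the bias described in [18] is most pronounced. Under the hypotheses of (b), a feature $k$ is asymptotically ranked above a feature $l$ whenever $\underline\tau_k>\overline\tau_l$. This addresses the question about ranking raised in [12].

**Remark.** For fixed $p$ and continuous features, the importances sum to the sample variance of $Y$. The largest error in (c) is then asymptotically at least $\sigma^2/p$. Theorem 3 shows that *appending* independent uniform columns to such a data set removes this error, with no subsequent correction. When $\beta=1$, a power of $\log n$ columns suffices. Noise augmentation has been proposed for prediction [14] and for estimating a bias to be subtracted [15]. Here the added columns work by winning almost all of the splits that fit noise.

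## 4 Discussion and future directions

A fully grown tree assigns all of the noise variance to its features, but in high dimensions no single feature receives a visible share. Ordinary MDI can therefore select and rank features correctly even though its total bias stays of order one.

*Comparison to debiased importances.* Our exponent $c$ is small, and we have not optimized the constants. The results do not say that ordinary MDI outperforms MDI-oob [12] or related corrections at moderate sample sizes with weak signals. They show that such corrections are not needed for consistency in our setting.

*Future directions.* The gap between $p^{-c}$ in (2) and $1/p$ in (3) remains open. Theorem 1 covers $q=\sqrt p$, but Theorem 3 does not, because relevant features may then be offered too rarely to collect an importance of order one. Finally, (A1) excludes a large number of features correlated with the signal. Our coding argument uses permutation invariance and does not apply to them.

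## Appendix: Proofs

The proof of Theorem 1 has three parts. Lemmas 1 and 2 give tail bounds for the gain of a noisy feature. Lemma 3 shows that almost all splits are significant. Lemmas 4 and 5 turn this into a bound on the gain collected by one group.

### A.1 Preliminaries

Write $X_k=F_k^{-1}(U_k)$, where $F_k$ is the distribution function of $X_k$ and $U_k$ is uniform on $[0,1]$. At atoms, $U_k$ is defined using independent auxiliary randomness. The independence in (A1) and the conditional statements in (A2) and (A4) then hold with $U$ in place of $X$. Every split on feature $k$ is a *cut* $\{U_k\le u\}$. If $X_k$ is continuous, every cut that divides a node is available as a split.

Fix a set $\mathcal C$ of at least $p/b$ continuous noisy features from distinct groups. The Chernoff bound for sampling without replacement [5] gives

$$
\mathbb P\big(|\mathcal M_A\cap\mathcal C|<q/(2b)\big)\le e^{-q/(8b)}. \tag{4}
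$$

Put $h_i=w_i(1+y_i^2)$, so that $h_i\ge1$ on $\mathcal D$. In every case, $h_i^\beta\le C(w_i+1+y_i^2)$. We can therefore fix a constant $\kappa$ such that

$$
\mathbb E\big[e^{2h_i^\beta/\kappa}\mid U\big]\le2. \tag{5}
$$

In the bootstrap case we choose $\kappa$ so that (5) also holds when $w_i$ is Poisson(1) conditioned to be positive.

By (A2) and the Paley–Zygmund inequality, there is a constant $c_0>0$ with

$$
\mathbb P\big(|y_i-y_{i'}|\ge\sigma\mid U\big)\ge c_0\qquad(i\ne i'). \tag{6}
$$

Set $\sigma_0^2=c_0\sigma^2/12$. Call a nonempty set $A\subset\mathcal D$ *regular* if

$$
\sum_{i\in A}e^{h_i^\beta/\kappa}\le5|A|\qquad\text{and}\qquad\min_{a\in\mathbb R}\sum_{i\in A}(y_i-a)^2\ge\sigma_0^2|A|. \tag{7}
$$

A regular set satisfies $W(A)\le\sum_Ah_i\le C|A|$, $|\mu(A)|\le C$, and $\max_Ah_i\le C\log^2(5|A|)$.

### A.2 Two tail bounds

In this subsection the responses and weights are fixed.

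**Lemma 1.** *Let $A_0\supset A_1\supset\cdots$ be fixed regular sets, and let $U_1,\dots,U_n$ be independent and uniform. There is a constant $C_1$ such that, for $x\ge1$,*

$$
\mathbb P\Big(\sup_{s,u}g\big(A_s,\{i\in A_s:U_i\le u\}\big)\ge C_1x^{1/\beta}\Big)\le C\log^2(2n)\,e^{-x}.
$$

*Proof.* By symmetry it suffices to treat $u\le1/2$. Divide the sets into $O(\log(2n))$ batches within which the sizes differ by at most a factor of two. Fix a batch, let $A$ be its largest set, and put $N=|A|$ and $\bar x=x^{1/\beta}$. For $f\in\{w,wy,h\}$ we have $|f_i|\le h_i$. Define

$$
Z_f(s,u)=\sum_{i\in A_s}f_i\big(\mathbf 1\{U_i\le u\}-u\big).
$$

Fix $u_0\le1/2$, and put $\nu=Nu_0$ and $\zeta=2(x+\log(1+\nu))$. Call $i\in A$ heavy if $h_i^\beta>\kappa\zeta$. By regularity,

$$
u_0\sum_{i\text{ heavy}}h_i\le u_0e^{-\zeta/2}\sum_{i\in A}h_ie^{h_i^\beta/(2\kappa)}\le Ce^{-x}.
$$

Thus, except with probability $Ce^{-x}$, no heavy point has $U_i\le u_0$. In that case the heavy points contribute at most $C$ to $|Z_f(s,u)|$ for $u\le u_0$.

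Let $Z'_f$ be the sum over the other points. These satisfy $|\vartheta|h_i\le h_i^\beta/(2\kappa)$ whenever $|\vartheta|\le c\zeta^{1-1/\beta}$. For such $\vartheta$,

$$
\log\mathbb Ee^{\vartheta Z'_f(A,u_0)}\le u_0\vartheta^2\sum_{i\in A}h_i^2e^{h_i^\beta/(2\kappa)}\le C\nu\vartheta^2 .
$$

As the sets grow, $Z'_f(s,\cdot)$ receives independent centered increments, so $\sup_{u\le u_0}|Z'_f(s,u)|$ is a submartingale. Also, $Z'_f(A,u)/(1-u)$ is a martingale in $u$. Doob's maximal inequality in $s$, followed by his $L^2$ inequality in $u$, gives

$$
\mathbb P\Big(\sup_{s,\,u\le u_0}|Z'_f(s,u)|\ge z\Big)\le4e^{-\vartheta z}\,\mathbb Ee^{2\vartheta|Z'_f(A,u_0)|}\le8e^{-\vartheta z+C\nu\vartheta^2}
$$

for $0<\vartheta\le c\zeta^{1-1/\beta}$. Hence the supremum is at most $C(\sqrt{\nu x}+x\zeta^{1/\beta-1})$ except with probability $8e^{-x}$. Since $\log(1+\nu)\le\sqrt\nu$, this is at most $C(\sqrt{\nu\bar x}+\bar x)$ for both values of $\beta$.

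Take a union bound over the batches and over $u_0=2^{-l}$, $1\le l\le\lceil\log_2n\rceil$. Outside an event of the stated probability,

$$
|Z_f(s,u)|\le C\big(\sqrt{Nu\bar x}+\bar x\big)\qquad\text{for all }f,\ s\text{ and }u\le1/2 .
$$

Let $L$ and $R$ be the two sides of the cut. Suppose first that $Nu\ge C'\bar x$ for a large constant $C'$. Then $W(L)$ and $W(R)$ are both at least $uW(A_s)-|Z_w|\ge Nu/4$. The sum in (1) equals $Z_{wy}-\mu(A_s)Z_w$, so the gain is at most $C\bar x$.

If instead $Nu<C'\bar x$, then $\sum_Lh_i=u\sum_{A_s}h_i+Z_h\le C\bar x$. The gain is at most

$$
2W(L)\mu(L)^2+2\frac{W(L)}{W(A_s)}W(R)\mu(R)^2\le2\sum_{L}h_i+2W(L)\frac{\sum_{A_s}h_i}{W(A_s)}\le C\bar x .\qquad∎
$$

**Lemma 2.** *There is a constant $c_1>0$ such that the following holds for $p\ge C$. Let $A$ be regular with $|A|\ge\sqrt p$, and put $a_i=w_i(y_i-\mu(A))$. Let $A'\subset A$ satisfy $\sum_{A'}a_i^2\ge\frac12\sum_Aa_i^2$. Let $L\subset A$ be random, with $L\setminus A'$ fixed and each point of $A'$ included independently with a probability in $[0.4,0.6]$. Then*

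$$
\mathbb P\big(g(A,L)\ge c_1\log p\big)\ge p^{-1/4}.
$$

*Proof.* Put $K=\lfloor\frac18\log p\rfloor$. We have $\sum_{A'}a_i^2\ge\sigma_0^2|A|/2$ and $\max|a_i|\le C\log^2(5|A|)$. For large $p$, we can therefore partition $A'$ greedily into $K$ parts, each with $\sum a_i^2\ge\sigma_0^2|A|/(4K)$.

Let $Z=\sum_La_i$. Changing its sign if necessary, assume that $\mathbb EZ\ge0$. By the Berry–Esseen theorem, the contribution of each part exceeds its mean by one standard deviation with probability at least $0.158-C\max|a_i|\sqrt{K/|A|}\ge e^{-2}$. All $K$ parts do so with probability at least $e^{-2K}\ge p^{-1/4}$. In that case $Z\ge c\sqrt{K|A|}$, and (1) gives $g(A,L)\ge4Z^2/W(A)\ge cK$. ∎

We now fix

$$
\lambda=c_1\log p,\qquad\delta=e^{-\gamma(\log p)^\beta},\qquad m=p\delta^3,
$$

where $\gamma=\min\{1/10,\ (c_1/C_1)^\beta/11\}$. Note that $\delta\ge p^{-1/10}$ and $m\ge\sqrt p$. If $C_0$ in (A3) is large enough, then $p$ and $1/\delta$ exceed any prescribed constant, and

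$$
b\log(np)\le\delta^{-1/100}. \tag{8}
$$

Apply Lemma 1 with $x=(\lambda/C_1)^\beta\ge11\log(1/\delta)$. For up to $b$ uniform columns and any fixed nested family of regular sets,

$$
\mathbb P(\text{some cut of one of the sets has gain at least }\lambda)\le\delta^{10}. \tag{9}
$$

### A.3 Almost all splits are significant

Given the responses and weights, let $G_A$ be the largest gain of an initial segment in a uniformly random ordering of $A$. Define the randomized p-value

$$
\pi_A(g,\xi)=\mathbb P(G_A>g)+\xi\,\mathbb P(G_A=g).
$$

For an independent uniform $\xi$, the variable $\pi_A(G_A,\xi)$ is uniform. Moreover, $\pi_A(g,\xi)\le\pi_A(g',\xi')$ if $g>g'$, or if $g=g'$ and $\xi\le\xi'$. The winning feature at a node thus has the smallest p-value among the candidates that can split it.

Set $\eta=1$ if $q\le\delta p$, and $\eta=\delta$ otherwise. In both cases

$$
\eta q/p\le\delta. \tag{10}
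$$

Call the split at $t$ *significant* if $\pi_t(g_t,\xi_{t,v(t)})\le\eta$. Let $J$ be the number of splits of $T$ that are not significant.

**Lemma 3.** $\mathbb EJ\le C\delta n$.

*Proof.* If $q\le\delta p$, then $J=0$. So assume that $q>\delta p$. Call a set *small* if it has fewer than $m$ points, and *large* otherwise. Call a node *weak* if no candidate offers a split with gain at least $\lambda$.

*Step 1: small nodes.* Condition on the responses and weights, and fix $A\subset\mathcal D$ with $2\le|A|<m$. Given $\mathcal M_A$, the features in $\mathcal M_A\cap\mathcal C$ have independent uniform p-values. By (4), (8) and a union bound, the probability that some such $A$ has no candidate with p-value at most $\delta$ is at most

$$
(n+1)^m\big(e^{-q/(8b)}+e^{-\delta q/(2b)}\big)\le\delta .
$$

Outside this event, every split of a small node is significant.

*Step 2: paths.* Choose an index $i$ uniformly from $[n]$, independently of everything else. All events below include the requirement $i\in\mathcal D$. Follow the nodes containing $i$ from the root, and stop at the first one that is small, irregular or weak. We call this sequence the *path*. Let $E_{\rm irr}$ be the event that its last node is large and irregular. Let $E_{\rm weak}$ be the event that its last node is large and regular, and hence weak.

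By (9), the split of a regular node that is not weak is significant. So a nonsignificant split of a large node lies at or below a large node where paths stop. These stopping nodes are disjoint, and the subtree of each has fewer splits than points. Therefore

$$
\mathbb EJ\le n\big(\delta+\mathbb P(E_{\rm irr})+\mathbb P(E_{\rm weak})\big). \tag{11}
$$

For a noisy group $B$, grow a second tree with the same seeds, in which the features in $B$ offer no splits. Define the *$B$-path* in this tree by the same stopping rule. It is measurable with respect to the $\sigma$-field $\mathcal F_B$ generated by everything except the columns in $B$.

Call $B$ *active* if some cut on a feature in $B$ has gain at least $\lambda$ at a regular node of the $B$-path. By (9),

$$
\mathbb P(B\text{ is active}\mid\mathcal F_B)\le\delta^{10}. \tag{12}
$$

If $B$ is not active, then the path equals the $B$-path. Indeed, before the last node of the $B$-path, a feature outside $B$ has gain at least $\lambda$ and beats every feature in $B$. The last node is small, or irregular, or remains weak when $B$ is restored.

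*Step 3: paths rarely end at a large irregular node.* By (12) and Markov's inequality, there are at most $p\delta^5$ active groups except with probability $\delta^5$. The splits leading to the last node use only $S$ and active groups. That node is then the intersection of $\mathcal D$ with a hyper-rectangle that constrains at most $d_0=\lceil b+bp\delta^5\rceil\le3bp\delta^5$ coordinates.

Given $U$ and $\mathcal D$, there are at most $(p(n+1)^2)^{d_0}$ sets of this form. We claim that, except with probability $\delta$, every large one satisfies the second condition in (7) and

$$
\sum_{l\in A}\min\{e^{h_l^\beta/\kappa},1/\delta\}\le4|A|. \tag{13}
$$

In the bootstrap case, first replace the weights by independent Poisson(1) variables. Conditioning their sum to equal $n$ recovers the bootstrap and multiplies probabilities by at most $e\sqrt n$. Now the pairs $(y_l,w_l)$ are independent given $U$ and $\mathcal D$.

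For a fixed large $A$, (5) and the Chernoff bound show that (13) fails with probability at most $e^{-c\delta m}$. Next form at least $|A|/3$ disjoint pairs in $A$. By (6), except with probability $e^{-cm}$, at least $c_0|A|/6$ pairs have responses differing by at least $\sigma$. Each such pair contributes at least $\sigma^2/2$ to the sum of squares in (7). The claim follows because, by (8),

$$
2e\sqrt n\,\big(p(n+1)^2\big)^{d_0}e^{-cp\delta^4}\le\delta .
$$

Finally, consider the maximal nodes $A$ of $T$ with $\sum_Ae^{2h_l^\beta/\kappa}>|A|/\delta$. They are disjoint, so by (5) they contain $i$ with probability at most $2\delta$. At any node that violates this inequality and satisfies (13), the bound $z\le\min\{z,1/\delta\}+\delta z^2$ gives the first condition in (7). Hence $\mathbb P(E_{\rm irr})\le4\delta$.

*Step 4: paths rarely end at a large regular node.* Put $\theta=1/(20b)$. Call a split of $A$ *balanced* if both children have at least $\theta|A|/2$ points. The nodes of $T$ containing $i$ have at most $40b\log n$ balanced splits.

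Let $j\in\mathcal C$ belong to the group $B$. Let $E_j\in\mathcal F_B$ be the event that the last node $A_*$ of the $B$-path is large and regular and that $j\in\mathcal M_{A_*}$. We claim that on $E_j$,

$$
\mathbb P\big(\text{a node of }T\text{ containing }i\text{ has a balanced split on }B\mid\mathcal F_B\big)\ge\tfrac12p^{-1/4}. \tag{14}
$$

Let $O$ be the set of samples $l$ with $U_{lk}\notin(\theta,1-\theta]$ for some $k\in B$. Each sample belongs to $O$ with probability at most $1/10$. Reveal $O$ and the rows $U_{l,B}$ for $l\in O$. This information determines whether the following three conditions hold.

1. On the $B$-path, every cut $\{U_k\le u\}$ with $k\in B$ and $u\notin(\theta,1-\theta)$ has gain less than $\lambda$.
2. For every node $A$ of the $B$-path and every $k\in B$, each of $\{U_k\le\theta\}$ and $\{U_k>1-\theta\}$ contains at least $\theta|A|/2$ points of $A$.
3. With $a_l=w_l(y_l-\mu(A_*))$, we have $\sum_{A_*\setminus O}a_l^2\ge\frac12\sum_{A_*}a_l^2$.

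They fail with conditional probabilities at most $\delta^{10}$, $2bne^{-\theta m/8}$ and $1/5$, by (12), the Chernoff bound and Markov's inequality respectively. So all three hold with probability at least $1/2$.

Given the revealed information, the indicators $\mathbf 1\{U_{lj}\le1/2\}$, $l\notin O$, are independent with means in $[0.4,0.6]$. When condition 3 holds, Lemma 2 shows that the cut $\{U_j\le1/2\}$ has gain at least $\lambda$ at $A_*$ with conditional probability at least $p^{-1/4}$.

Suppose that this happens and that all three conditions hold. The nodes of $T$ containing $i$ follow the $B$-path until the first split on $B$. This split occurs no later than $A_*$, where $j$ beats all candidates outside $B$. Its gain is at least $\lambda$, because at earlier nodes it must match or beat a gain of at least $\lambda$. By condition 1 its threshold lies in $(\theta,1-\theta)$, and by condition 2 it is balanced. This proves (14).

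The features in $\mathcal C$ belong to distinct groups, so summing (14) gives

$$
\sum_{j\in\mathcal C}\mathbb P(E_j)\le80\,b\,p^{1/4}\log n .
$$

On $E_{\rm weak}$, consider any $j\in\mathcal C$ that is a candidate at the last node of the path. By Step 2, either its group is active or $E_j$ holds. Each successive node of the path has a fresh seed. So by (4), there are at least $q/(2b)$ such $j$ except with probability $ne^{-q/(8b)}$. Consequently,

$$
\mathbb P(E_{\rm weak})\le ne^{-q/(8b)}+\frac{2b}q\big(p\delta^{10}+80\,b\,p^{1/4}\log n\big)\le\delta,
$$

where we used $q>\delta p\ge p^{9/10}$ and (8). Substituting into (11) proves the lemma. ∎

### A.4 A coding inequality for one group

Put $\ell(V)=V\log(700\,b\,n^2/V^2)$ for $1\le V\le n$, and $\ell(0)=0$.

The next two lemmas use the following setting. Fix a group $B$, the responses, the weights, the columns outside $B$, and some disjoint subsets of $\mathcal D$ called *roots*. Suppose that the rows $U_{i,B}$ are independent of each other and of the seeds, and identically distributed within each root. Suppose also that each column almost surely has no ties.

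Grow a tree from each root by the rule of Section 2.1. Let $\mathcal V$ be the set of nodes split on $B$, and let $V=|\mathcal V|$. Let $L_t$ be the child of $t$ with fewer points, taking the left child in case of equality.

**Lemma 4.** *Let $\Gamma(A,L,k)$ be a function that may also depend on the seed of $A$. Suppose that $\mathbb Ee^{\Gamma(A,L,k)}\le2$ for every $A$, every $k\in B$ and every $1\le j\le|A|/2$, when $L$ is a uniform $j$-subset of $A$ independent of the seed. Then for $x\ge0$,*

$$
\mathbb P\Big(\sum_{t\in\mathcal V}\Gamma(t,L_t,v(t))>\ell(V)+x\Big)\le e^{-x}.
$$

*Proof.* Process the nodes one at a time, always taking the unprocessed node that contains the smallest index. There are at most $2n$ steps. The *code* of the trees lists the steps at which $B$ is used. For each such step it gives the feature, the side of the smaller child, and the size $j$ of that child.

We first count the codes of length $V\ge1$. At most $n/j$ splits have two children of size at least $j$. Indeed, the nodes of size at least $j$ form a forest with at most $n/j$ leaves, and these splits are its branching nodes. So the $a$-th largest of the coded sizes $j_1,\dots,j_V$ is at most $n/a$, which implies $\sum_a\sqrt{j_aV/n}\le2V$. The number of sequences with this property is at most

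$$
e^{2V}\Big(\sum_{j\ge1}e^{-\sqrt{jV/n}}\Big)^V\le\Big(\frac{2e^2n}V\Big)^V .
$$

There are at most $(2en/V)^V$ choices of steps, and $(2b)^V$ choices of features and sides. Thus there are at most $(8e^3bn^2/V^2)^V$ codes of length $V$.

Now fix a code and run the following *forced* procedure. At a listed step, separate the prescribed number of points from the prescribed end of the prescribed column, whatever the gain. At any other step, take the best split among the candidates outside $B$, or make a leaf if there is none. Declare failure if a prescribed size exceeds half of the node, or if a listed step is never reached. On the event that the actual trees have this code, the forced procedure reproduces them.

Condition on the sets and seeds encountered by the forced procedure before it processes a node $A$. Permuting the rows $U_{i,B}$, $i\in A$, leaves this history unchanged, because each earlier split either is disjoint from $A$ or has all of $A$ on one side. The permutation also preserves the law of the rows, because $A$ lies in one root. The rows in $A$ are therefore conditionally exchangeable.

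It follows that at a listed step, the separated set is a uniform $j$-subset of $A$. The seed of $A$ is fresh and independent of this set. Successive conditioning gives

$$
\mathbb E\Big[\mathbf 1\{\text{no failure}\}\exp\Big(\sum_{\text{listed steps}}\Gamma\Big)\Big]\le2^V .
$$

By Markov's inequality and a union bound over codes, the probability in the lemma is at most $e^{-x}\sum_{V\ge1}(16e^3/700)^V\le e^{-x}$. ∎

**Lemma 5.** *Let $H\ge1$ and $\mathcal H=\{i:w_i>H\text{ or }y_i^2>H\}$. There is a function $\Xi\ge0$ of the data, weights, seeds and roots such that $\mathbb P(\Xi>x)\le2e^{-x}$ in the above setting. Whenever the roots are nodes of $T$, it satisfies the deterministic inequality*

$$
\frac1n\sum_{t\in\mathcal V}g_t\le CH^3\,\frac\Xi n+\mathcal R_H, \tag{15}
$$

*where*

$$
\mathcal R_H=CH^3\Big(\sqrt{J/n}+\delta^{1/20}\Big)\log p+\frac3n\sum_{i\in\mathcal H}w_i(y_i^2+H).
$$

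*Proof.* We apply Lemma 4 to two functions. The first is

$$
\Gamma_1(A,L,k)=\log(1/\delta)\,\mathbf 1\big\{k\in\mathcal M_A,\ \pi_A(g(A,L),\xi_{A,k})\le\eta\big\}.
$$

A uniform $j$-subset is an initial segment of a uniform ordering, so its gain is stochastically at most $G_A$. By (10), the indicator equals one with probability at most $\delta$. Hence $\mathbb Ee^{\Gamma_1}\le2$.

For the second, let $c_A$ be the weighted mean response on $A\setminus\mathcal H$, or zero if that set is empty. Put $a_i=w_i(y_i-c_A)\mathbf 1\{i\notin\mathcal H\}$. Then $c_A^2\le H$, $\sum_Aa_i=0$ and $|a_i|\le2H^{3/2}$. Define

$$
\Gamma_2(A,L,k)=\frac{(\sum_{i\in L}a_i)^2}{24H^3|L|}.
$$

Hoeffding's inequality for sampling without replacement [5] gives $\mathbb P(\Gamma_2>x)\le2e^{-3x}$. Hence $\mathbb Ee^{\Gamma_2}\le2$.

Let $\Xi$ be the smallest nonnegative number such that $\sum_{\mathcal V}\Gamma_1$ and $\sum_{\mathcal V}\Gamma_2$ are both at most $\ell(V)+\Xi$. Lemma 4 gives its tail bound.

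We next bound $\ell(V)$. Suppose that $V\ge2J$ and $V\ge n\delta^{1/10}$. By (8), $\ell(V)\le\frac14V\log(1/\delta)$. At least $V/2$ of the splits in $\mathcal V$ are significant, so

$$
2\ell(V)\le\tfrac12V\log(1/\delta)\le\sum_{\mathcal V}\Gamma_1\le\ell(V)+\Xi .
$$

Thus $\ell(V)\le\Xi$. In the remaining case $V\le2J+n\delta^{1/10}$, and we use $\ell(V)\le C\sqrt{nV}\log p$. In both cases,

$$
\sum_{\mathcal V}\Gamma_2\le2\Xi+Cn\big(\sqrt{J/n}+\delta^{1/20}\big)\log p. \tag{16}
$$

It remains to compare the gains with $\Gamma_2$. For a node $t$ with children $L$ and $R$, define the stump

$$
\psi_t=\sqrt{\frac{W(L)W(R)}{W(t)}}\Big(\frac{\mathbf 1_L}{W(L)}-\frac{\mathbf 1_R}{W(R)}\Big).
$$

For the inner product $\langle f,f'\rangle=\sum_iw_if_if'_i$, the stumps are orthonormal and orthogonal to constants, and $g_t=\langle\psi_t,y\rangle^2$. Write

$$
\langle\psi_t,y\rangle=\langle\psi_t,(y-c_t)\mathbf 1_{\mathcal H^c}\rangle+\langle\psi_t,y\mathbf 1_{\mathcal H}\rangle-c_t\langle\psi_t,\mathbf 1_{\mathcal H}\rangle .
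$$

The square of the first term is $(\sum_{L_t}a_i)^2(1/W(L)+1/W(R))\le48H^3\Gamma_2$. Bessel's inequality for the other two terms yields

$$
\sum_{\mathcal V}g_t\le144H^3\sum_{\mathcal V}\Gamma_2+3\sum_{i\in\mathcal H}w_i(y_i^2+H).
$$

Together with (16), this proves (15). ∎

The remainder $\mathcal R_H$ does not depend on the group or on the roots. By Lemma 3, (8), and the exponential tails of $w_i$ and $y_i^2$,

$$
\mathbb E\mathcal R_H\le CH^3\delta^{1/25}+Ce^{-cH}. \tag{17}
$$

### A.5 Proof of Theorem 1

**Upper bound.** For each noisy group $B$, apply Lemma 5 with the single root $\mathcal D$. Its hypotheses hold conditionally by (A1). The resulting variables satisfy $\mathbb E\max_B\Xi_B\le\log(2p)+1$. By (15) and (17),

$$
\mathbb E\max_{k\notin S}\mathrm{MDI}(k,T)\le CH^3\Big(\frac{\log p}n+\delta^{1/25}\Big)+Ce^{-cH}.
$$

Take $\gamma/25$ as the constant in the definition of $\varepsilon_{n,p}$, and set $H=C\log(e+1/\varepsilon_{n,p})$. This gives (2). If $|Y|\le M$ and all weights equal one, take $H=\max\{1,M^2\}$ instead. Then $\mathcal H$ is empty and the last term disappears.

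**Lower bound.** The leaves are single points, so the importances sum to the sample variance of the response. Its expectation is at least $\sigma^2/2$, which gives the term $1/p$.

For the other term, put $a_i=y_i-\mu([n])$. Apply (6) to $\lfloor n/2\rfloor$ disjoint pairs. With probability at least $c$, at least $n'=\lceil cn\rceil$ of the $|a_i|$ are $\sigma/2$ or more. Fix such responses, and let $K=\min\{n',\lfloor\frac13\log q\rfloor\}$. Partition $[n]$ into $K$ parts, each containing at least $n'/(2K)$ of these indices.

By (1), the cut $\{U_k\le1/2\}$ of the root has gain at least $n^{-1}(\sum_i\pm a_i)^2$, where the signs are independent and uniform. By symmetry and the Paley–Zygmund inequality, the signed sum over each part exceeds half its standard deviation with probability at least $3/32>e^{-3}$. So the gain is at least $cK$ with probability at least $e^{-3K}\ge1/q$. One of the $q$ independent candidates achieves this with probability at least $1-1/e$. Since $K\ge c\min\{n,\log p\}$, (3) follows. ∎

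### A.6 Proof of Theorem 2

Theorem 1 covers the noisy features. It remains to bound the total gain on $S$ below depth $D$.

Put $\rho=(np)^{-4}$. Let $\mathfrak P$ be the family of partitions of $[0,1]^p$ made by trees of depth at most $D$ whose thresholds are multiples of $\rho$. Then $\log|\mathfrak P|\le C2^D\log(np)$.

For $\mathcal P\in\mathfrak P$, let $\Xi_{\mathcal P}$ be the variable of Lemma 5 for $B=S$, with the nonempty intersections of $\mathcal D$ and the cells of $\mathcal P$ as roots. Let $\mathbb Q_{\mathcal P}$ be the law obtained by drawing each response from $P_{\phi_{\mathcal P}(U)}$ instead of $P_{\phi(U)}$.

Under $\mathbb Q_{\mathcal P}$, condition on the responses, weights, noisy columns and cell memberships. The cells are product sets, and the law of a response depends only on its cell. The rows $U_{i,S}$ are therefore independent, and identically distributed within each cell. Lemma 5 gives $\mathbb Q_{\mathcal P}(\Xi_{\mathcal P}>x)\le2e^{-x}$.

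By (A4), the second moment of $d\mathbb P/d\mathbb Q_{\mathcal P}$ under $\mathbb Q_{\mathcal P}$ is at most $(1+\Lambda r(\mathcal P))^n$. The Cauchy–Schwarz inequality now gives

$$
\mathbb P\big(\Xi_{\mathcal P}>\Lambda n\,r(\mathcal P)+x\big)\le\sqrt2\,e^{-x/2}.
$$

Consequently,

$$
\mathbb E\max_{\mathcal P\in\mathfrak P}\big(\Xi_{\mathcal P}-\Lambda n\,r(\mathcal P)\big)_+\le C2^D\log(np). \tag{18}
$$

Except with probability $n^2p\rho$, the sample values in each column of $U$ are more than $\rho$ apart. All importances are bounded by $n^{-1}\sum_iw_iy_i^2$, which has a bounded second moment. So the exceptional event contributes at most $C/n$ to the expectation.

Outside this event, each threshold of $T_D$ can be moved by at most $\rho$ to a multiple of $\rho$ without changing the division of the sample. Let $\widehat{\mathcal P}\in\mathfrak P$ be the resulting partition. The leaf assigned to a new point changes with probability at most $2^D\rho$. Since $|\phi|\le M$ by (A2), we have $r(\widehat{\mathcal P})\le r(T_D)+C2^D\rho$.

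The trees grown from the cells of $\widehat{\mathcal P}$ are exactly the subtrees of $T$ rooted at the leaves of $T_D$. Hence (15), (17) and (18) give

$$
\mathbb E\sum_{k\in S}\big\{\mathrm{MDI}(k,T)-\mathrm{MDI}(k,T_D)\big\}\le CH^3\varepsilon+Ce^{-cH},
$$

where $\varepsilon=\varepsilon_{n,p}+r_D+2^D\log(np)/n$. Take $H=C\log(e+1/\varepsilon)$. ∎

### A.7 Proof of Theorem 3

By convexity, it suffices to prove the statements about expectations for a single tree. We keep $D$ fixed while $n\to\infty$.

**Population gains.** For a split of a hyper-rectangle $t$, define $\psi_t^*$ like $\psi_t$, with probabilities in place of weights. Set it to zero if a child has probability zero. The nonzero population stumps of a tree are orthonormal in $L^2$. Put

$$
g_t^*=\langle\psi_t^*,\phi\rangle_{L^2}^2,\qquad\mathrm{MDI}^*(k,T_D)=\sum_{t\text{ inner in }T_D:\,v(t)=k}g_t^* .
$$

Let $\omega$ be the supremum of $|g/n-g^*|$ over all splits of hyper-rectangles defined by at most $D$ inequalities. We first check that $\mathbb E\omega\to0$.

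Let $\mathbb P_n$ be the weighted empirical measure. Hyper-rectangles $R$ defined by at most $D+1$ inequalities pick out at most $(2p(n+1))^{D+1}=e^{o(n)}$ subsets of the sample. By symmetrization, $\mathbb P_n\mathbf 1_R$ and $\mathbb P_n(y\mathbf 1_R)$ converge to their population values uniformly in $R$, in probability. For the bootstrap, apply the same argument a second time, conditionally on the data.

We have $g/n=\Psi(L)+\Psi(R)-\Psi(t)$, where $\Psi(R)=(\mathbb P_ny\mathbf 1_R)^2/\mathbb P_n\mathbf 1_R$. This ratio converges uniformly over sets whose probability is bounded away from zero. On the other sets it is controlled by $\Psi(R)\le(\mathbb P_n\mathbf 1_R\cdot\mathbb P_ny^4)^{1/2}$, and likewise in the population. Hence $\omega\to0$ in probability. Since $\omega\le\mathbb P_ny^2+M^2$ is bounded in $L^2$, we get $\mathbb E\omega\to0$. In particular,

$$
\mathbb E\big|\mathrm{MDI}(k,T_D)-\mathrm{MDI}^*(k,T_D)\big|\le2^D\,\mathbb E\omega\to0. \tag{19}
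$$

**Part (a).** Fix $k\in S$ and $z\in\mathbb R$. Let $g_t^*(k,z)$ be the population gain of the split $\{X_k\le z\}$ at $t$, and let $\mathcal L_d$ be the set of leaves of $T_d$.

Given the data and $T_d$, feature $k$ is a candidate at a node $t$ of depth $d<D$ with probability at least $\alpha$. In that case $g_t/n\ge g_t^*(k,z)-\omega$, with $g_t=0$ if $t$ is a leaf of $T$. Except with probability $2^De^{-q/b}=o(1)$, every node of depth less than $D$ has a continuous candidate. The members of $\mathcal L_d$ of depth less than $d$ are then single points, and satisfy $g_t^*(k,z)\le\omega$. Since $\mathbb E\sum_tg_t/n\le\mathbb EY^2$, we obtain

$$
\mathbb E\sum_{d<D}\sum_{t\in\mathcal L_d}g_t^*(k,z)\le\frac{\mathbb EY^2}{\alpha}+o(1). \tag{20}
$$

Let $f=\sum_a\theta_a\mathbf 1\{X_k\le z_a\}$ be a finite sum with $\mathrm{Var}f\le1$. For each $d<D$,

$$
\mathrm{Cov}(f,\phi)=\sum_{t\text{ inner in }T_d}\langle\psi_t^*,f\rangle\langle\psi_t^*,\phi\rangle+\sum_{t\in\mathcal L_d}\mathbb P(X\in t)\,\mathrm{Cov}(f,\phi\mid X\in t).
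$$

Since $X_k$ is independent of the other features, $\langle\psi_t^*,f\rangle=0$ unless $v(t)=k$. By the Cauchy–Schwarz and Bessel inequalities, the first sum is at most $\mathrm{MDI}^*(k,T_D)^{1/2}$. For the second sum, we use

$$
\mathbb P(X\in t)\,\big|\mathrm{Cov}(\mathbf 1\{X_k\le z\},\phi\mid X\in t)\big|\le\big(\mathbb P(X\in t)\,g_t^*(k,z)\big)^{1/2}.
$$

Averaging over $d<D$ and applying Cauchy–Schwarz again gives

$$
\mathrm{Cov}(f,\phi)\le\mathrm{MDI}^*(k,T_D)^{1/2}+\sum_a|\theta_a|\Big(\frac1D\sum_{d<D}\sum_{t\in\mathcal L_d}g_t^*(k,z_a)\Big)^{1/2}.
$$

By (20), the expectation of the last term vanishes as $n\to\infty$ and then $D\to\infty$. Step functions are dense in $L^2(X_k)$, so the supremum of $\mathrm{Cov}(f,\phi)$ over such $f$ is $\underline\tau_k^{1/2}$. Therefore

$$
\lim_{D\to\infty}\limsup_{n\to\infty}\mathbb E\big(\underline\tau_k-\mathrm{MDI}^*(k,T_D)\big)_+=0. \tag{21}
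$$

Together with (19) and $\mathrm{MDI}(k,T)\ge\mathrm{MDI}(k,T_D)$, this proves the first assertion of (a). The second follows from Theorem 1, because (A3) and $\log p=o(n)$ imply $\varepsilon_{n,p}\to0$.

**Part (b).** If $v(t)=k$, independence makes $\psi_t^*$ orthogonal to every function of $X_{-k}$. Bessel's inequality applied to $\phi-\mathbb E[\phi\mid X_{-k}]$ gives $\mathrm{MDI}^*(k,T_D)\le\overline\tau_k$. Combine this with (19) and Theorem 2. Let $n\to\infty$, and then choose $D$ so that $\limsup_nr_D$ is arbitrarily small.

**Part (c).** In an additive model, $\underline\tau_k=\overline\tau_k=\mathrm{Var}\,\phi_k(X_k)$, and these numbers sum to $\mathrm{Var}\,\phi(X)$. Hence

$$
r(T_D)=\mathrm{Var}\,\phi(X)-\sum_k\mathrm{MDI}^*(k,T_D)\le\sum_{k\in S}\big(\underline\tau_k-\mathrm{MDI}^*(k,T_D)\big)_+ .
$$

By (21), the hypothesis of (b) holds. Parts (a) and (b) give convergence for the finitely many $k\in S$, and Theorem 1 gives it uniformly over all other features. ∎
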